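# Grouping for Independent Process Analysis within a Polylogarithmic Factor of the Least Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the combinatorial step of Independent Process Analysis: divide $D$ coordinates into groups of at most $d$ so that the mutual information between the groups is smallest. We give a randomized algorithm whose expected mutual information is within a factor $O(\log^3 d)$ of the optimum. It runs in time $D^{O(d)}$ and uses entropies of at most $d$ coordinates. The factor does not depend on $D$, no independence is assumed, and entropy may be replaced by any submodular function. For $D/d$ groups of size $(1\pm\gamma)d$, compared with the best equal grouping, the factor is $O(\min\{d,1/\gamma\}\log^3 d)$. We also show that, for large $d$, a factor $(\log d)^{c}$ is unavoidable unless NP = RP, and that a polylogarithmic factor requires $D^{d/\mathrm{polylog}\,d}$ entropy evaluations.

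## 1. The Grouping Problem of IPA

### 1.1 The Equations

In Independent Process Analysis (IPA) one observes a linear mixture of $M$ hidden $d$-dimensional auto-regressive processes. Szabó, Póczos and Lőrincz [1] estimate them in three stages: (i) pass to the innovation [2], (ii) apply Independent Component Analysis (ICA), (iii) group the ICA outputs $y_1,\ldots,y_D$. The use of ICA followed by grouping goes back to Cardoso [3], and sufficient conditions for it are given in [1, 4]. Stage (iii) is carried out in [1] by the cross-entropy heuristic, without a guarantee. This stage is our subject.

Let $V=\{1,\ldots,D\}$ and let $f(X)=H(y_v: v\in X)$ be the joint entropy. For a partition $\mathcal P$ of $V$ put

$$J(\mathcal P)=\sum_{B\in\mathcal P}f(B),\qquad I(\mathcal P)=J(\mathcal P)-f(V).\tag{1}$$

Here $J$ is the cost of [1] and $I\ge0$ is the mutual information between the groups. They have the same minimizers, but a ratio is informative only for $I$. It vanishes exactly for independent groups, whereas rescaling continuous coordinates shifts $J$ by an arbitrary constant.

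### 1.2 Assumptions

- $f:2^V\to\mathbb R$ is *submodular*, that is, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$, and $f(\emptyset)=0$. This covers discrete and differential entropies and entropy rates, when finite, and log-determinants.
- Groups are taken from a family $\mathcal G$ of nonempty sets of size at most $d$, where $2\le d\le D$. It contains all singletons and is closed under taking nonempty subsets. The main case is $\mathcal G_d$, the family of all nonempty sets of size at most $d$.
- $\mathrm{OPT}$ is the least $I(\mathcal P)$ over partitions into members of $\mathcal G$.
- If $D=Md$, then $\mathrm{OPT}_=$ is the least $I(\mathcal P)$ over partitions into groups of size exactly $d$. This is the permutation search of [1]. For $\mathcal G_d$ we have $\mathrm{OPT}\le\mathrm{OPT}_=$.

We do not assume that any grouping is exactly independent. An inexact ICA stage or an inexact model generally leaves $\mathrm{OPT}>0$.

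### 1.3 Earlier Work

- *No size bound.* The best split into two groups can be found in polynomial time [5]. Liu, Shi and Xu [6] recently reached five groups. For many groups, approximations of $J$ are known for monotone or symmetric $f$ [7]. These results do not control the group sizes.
- *Large balanced groups.* With polynomially many evaluations, balanced submodular cuts cannot be approximated within $o(\sqrt{D/\log D})$ [8]. Bisection is tractable for integer-valued symmetric submodular functions with bounded optimum [9].
- *Graphs.* Lee [10] obtains the factor $O(\log d)$ for cutting a graph into pieces of size at most $d$ by deleting edges or vertices. This is the closest result to ours. Like the spreading-metric method [11], it charges the cost to individual edges or vertices, which a general entropy function does not have.
- *Graphical models.* For bounded tree-width models, [12] approximates the gain over the fully independent model, and the divergence bound of [13] grows with $D$.

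We know of no earlier approximation of $I$, for general entropies, with a factor independent of $D$.

## 2. The Grouping Theorem

Throughout, $C$ denotes an absolute constant. The main result is the following.

**Theorem 1 (Grouping theorem).** *Under the assumptions of Section 1.2, suppose that $f(G)$ is known within an additive error $\varepsilon\ge0$ for every $G\in\mathcal G$. The algorithm below returns a partition $\mathcal P$ into members of $\mathcal G$ with*

$$E\,I(\mathcal P)\le C\log^3 d\,\cdot(\mathrm{OPT}+\varepsilon D).\tag{2}$$

*It solves one linear program with $d^{O(d)}D|\mathcal G|$ variables and constraints, and then makes $O(D\log D)$ random draws in expectation.*

Put $\beta=2\ln(4d)$, so that $\beta>4$. The grouping steps are:

1. Solve the linear program (6)–(8) of Section 3.3. It gives weights $x_G$ with $\sum_{G\ni v}x_G=1$. Put $\rho(u,v)=1-\sum_{G\ni u,v}x_G$.
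2. Draw independent radii $r_u\in[0,\frac12]$, $u\in V$, with density proportional to $e^{-\beta r}$. The *center* $c(v)$ of $v$ is the smallest $u$ with $\rho(u,v)\le r_u$. It exists because $\rho(v,v)=0$.
3. Draw sets $G$ independently, with probabilities proportional to $x_G$, until all coordinates are assigned. Each $G$ forms a group from the unassigned $v$ for which both $v$ and $c(v)$ lie in $G$.

The next two statements return to the permutation search.

**Theorem 2 (Equal dimensions).** *Let $D=Md$ and $0\le\gamma<1$, and let $f$ be known on $\mathcal G_d$. In expected time $D^{O(d)}$ one can find a partition $\mathcal Q$ into $M$ groups, with sizes in $[(1-\gamma)d,(1+\gamma)d]$, such that*

$$E\,I(\mathcal Q)\le C\min\{d,1/\gamma\}\log^3d\,\cdot\mathrm{OPT}_=.$$

**Corollary 1 (Recovery).** *Let $\mathcal P^*$ consist of $M$ groups of size $d$. Suppose that every split of one of these groups into two nonempty sets has mutual information at least $\lambda>0$. Then the expected fraction of them missing from the output of Theorem 1, with $\mathcal G=\mathcal G_d$, is at most*

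$$C\log^3d\,\cdot\frac{I(\mathcal P^*)/M+\varepsilon d}{\lambda}.$$

Thus only the residual dependence *per component* matters. The all-$k$-independent sources of [1] satisfy the hypothesis with $\lambda=\ln k$.

Two lower bounds show how far these results can be improved. Both allow the algorithm groups of size up to $2d$.

**Theorem 3.** *There is $c>0$ such that the following holds for every sufficiently large fixed $d$. Unless NP = RP, no randomized polynomial-time algorithm, given the explicit joint distribution of $Md$ finitely valued variables, always returns groups of size at most $2d$ with $E\,I\le(\log d)^c\,\mathrm{OPT}_=$.*

**Theorem 4.** *Fix $2\le r\le d$. Suppose that an algorithm, given an entropy oracle for $D=Md$ finitely valued variables, always returns groups of size at most $2d$ with $E\,I\le\frac{d}{3r}\mathrm{OPT}_=$. Then it makes $\Omega(D^r)$ queries in the worst case, with a constant depending on $d$.*

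Hence, unless NP = RP, the best polynomial-time factor for groups of size at most $d$ is $(\log d)^{\Theta(1)}$.

Step 2 is Bartal's ball carving [14], and step 3 is a filtered form of Kleinberg–Tardos rounding [15]. The new ingredients are a decoupling inequality, which takes the place of charging to edges, and the linear program that makes it applicable.

## 3. Assistants

### 3.1 Cut Functions

Let $\phi$ be submodular on $U\subseteq V$. We always require $\phi(\emptyset)=0$, and write $\phi(A\mid B)=\phi(A\cup B)-\phi(B)$. For disjoint $A,B,S$, the conditional information

$$\phi(A\mid S)-\phi(A\mid B\cup S)$$

is nonnegative, symmetric in $A$ and $B$, and nondecreasing in $A$.

The *cut function* of $\phi$ is

$$g_\phi(X)=\phi(U\cap X)+\phi(U\setminus X)-\phi(U),\qquad X\subseteq V.$$

It is nonnegative, submodular and invariant under complementation. In particular, $g_\phi(X\cup Y)\le g_\phi(X)+g_\phi(Y)$. By convexity of the Lovász extension [16], every random set $\mathsf X$ satisfies

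$$\int_0^1 g_\phi\big(\{v:\Pr[v\in\mathsf X]\ge t\}\big)\,dt\le E\,g_\phi(\mathsf X).\tag{3}$$

For a partition $\pi$ of $U$, or of a superset of $U$, define

$$\Gamma_\phi(\pi)=E\,g_\phi(\mathsf X),$$

where $\mathsf X$ contains each part of $\pi$ independently with probability $\frac12$. When $\phi$ is the restriction of $f$ to $G$, we write $g_G$ and $\Gamma_G$.

### 3.2 Decoupling

**Lemma 1.** *Let $\pi$ be a partition of $U$. There are submodular functions $\phi_K$ on the parts $K\in\pi$ such that, for every $X$,*

$$\sum_{K\in\pi}g_{\phi_K}(X)\le g_\phi(X)\le\sum_{K\in\pi}g_{\phi_K}(X)+6\,\Gamma_\phi(\pi).$$

The constant does not depend on the number of parts. In this respect the lemma resembles the Kalton–Roberts theorem on nearly additive set functions [17]. The construction uses Owen's formula for the Shapley value [18].

*Proof.* Write $\Gamma=\Gamma_\phi(\pi)$. Give the parts independent uniform times in $[0,1]$, and let $S_p$ be the union of the parts with time at most $p$. For $Y\subseteq K$ and $X\subseteq U$ put

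$$\phi_K(Y)=\int_0^1E\,\phi(Y\mid S_p\setminus K)\,dp,$$

$$\Psi_p(X)=\sum_K E\,\phi(X\cap K\mid S_p\setminus K),\qquad \Psi(X)=\int_0^1\Psi_p(X)\,dp.$$

Thus $\phi_K(Y)$ is the expected value of $\phi(Y\mid\text{the parts preceding }K)$, and $\Psi(X)=\sum_K\phi_K(X\cap K)$. Each $\phi_K$ is submodular. The chain rule gives $\Psi(X)\le\phi(X)$, with equality for $X=U$. It therefore suffices to prove

$$\phi(X)\le\Psi(X)+3\Gamma\tag{4}$$

and to apply both inequalities to $X$ and to $U\setminus X$.

Let $S=S_{1/2}$ and $S'=U\setminus S$. The information between $X\cap S$ and $S'$ is at most $g_\phi(S)$. Hence

$$\phi(X\cap S)\le\phi(X\cap S\mid S')+g_\phi(S)\le\sum_{K\subseteq S}\phi(X\cap K\mid S')+g_\phi(S).$$

Given $K\subseteq S$, the set $S'$ has the law of $S_{1/2}\setminus K$. So the right side has expectation $\frac12\Psi_{1/2}(X)+\Gamma$. The same holds with $S$ and $S'$ exchanged. Since $\phi(X)\le\phi(X\cap S)+\phi(X\cap S')$, we get

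$$\phi(X)\le\Psi_{1/2}(X)+2\Gamma.$$

Next, $\Psi_p(X)$ is nonincreasing in $p$. For $p\ge\frac12$, the difference $\Psi_{1/2}(X)-\Psi_p(X)$ is a sum of expected conditional informations, so it is largest for $X=U$. The polynomial $\Phi(p)=E\phi(S_p)$ has $\Phi(0)=0$ and $\Phi'(p)=\Psi_p(U)$, so it is concave. Therefore

$$\Psi_{1/2}(X)-\Psi(X)\le\int_{1/2}^1\big(\Phi'(\tfrac12)-\Phi'(p)\big)\,dp\le2\Phi(\tfrac12)-\Phi(1)=\Gamma.$$

This proves (4). ∎

The left inequality of Lemma 1 has constant one. Consequently the errors only add up when the lemma is iterated.

**Lemma 2.** *Let $\pi$ be the common refinement of partitions $\pi_1,\ldots,\pi_m$ of $U$. There are submodular functions $\phi_K$ on the parts $K\in\pi$ such that*

$$\sum_Kg_{\phi_K}\le g_\phi\le\sum_Kg_{\phi_K}+6\sum_{j=1}^m\Gamma_\phi(\pi_j).$$

*In particular, every Boolean combination $X$ of sets $A_1,\ldots,A_m$ satisfies*

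$$g_\phi(X)\le3\sum_{j=1}^mg_\phi(A_j).\tag{5}$$

*Proof.* Use induction on $m$, the case $m=0$ being trivial. Given the functions $\phi_K$ for $\pi_1,\ldots,\pi_{m-1}$, apply Lemma 1 to each of them with the restriction of $\pi_m$. The new error is $6\sum_K\Gamma_{\phi_K}(\pi_m)$. By the left inequality it is at most $6\Gamma_\phi(\pi_m)$.

For (5), let $\pi_j$ split $U$ along $A_j$. Then $\Gamma_\phi(\pi_j)=\frac12g_\phi(A_j)$, and every $g_{\phi_K}(X)$ vanishes. ∎

### 3.3 The Linear Program

Fractional partitions alone give too weak a lower bound. For $d+1$ copies of one fair bit, weight $1/d$ on every $d$-set has fractional mutual information $1/d$ bit, while the optimum is one bit. We add local distributions, in the manner of Sherali and Adams [19], and prices.

The variables are:

- weights $x_G\ge0$ for $G\in\mathcal G$;
- prices $w_v\in\mathbb R$ for $v\in V$, with $w(X)=\sum_{v\in X}w_v$;
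- $\mu_G(\pi)\ge0$ for $G\in\mathcal G$ and each partition $\pi$ of $G$;
- $\mu_{G,u}(\pi,S)\ge0$ for $u\in V$ and $S\subseteq G$, fixed to zero unless $S$ is empty or a part of $\pi$.

We minimize $\Lambda=\sum_Gx_Gf(G)-w(V)$ subject to the following, for all values of the free indices:

$$\sum_{G\ni v}x_G=1,\tag{6}$$

$$\sum_S\mu_{G,u}(\pi,S)=\mu_G(\pi),\qquad\sum_\pi\mu_{G,u}(\pi,S)=\sum_{G'\ni u,\ G'\cap G=S}x_{G'},\tag{7}$$

$$w(G)+\sum_\pi\mu_G(\pi)\Gamma_G(\pi)\le f(G).\tag{8}$$

Only values of $f$ on $\mathcal G$ occur.

**Lemma 3.** *The program has a feasible solution with $\Lambda\le2\,\mathrm{OPT}$.*

*Proof.* Let $\mathcal P^*$ be optimal and let $x$ be its indicator. Concentrate $\mu_G$ on the restriction of $\mathcal P^*$ to $G$. In $\mu_{G,u}$, let $S$ be the trace on $G$ of the group containing $u$. Then (6) and (7) hold.

Let $X$ be a union of groups of $\mathcal P^*$. For $v\in X$ put

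$$w^X_v=f\big(\{v\}\mid (V\setminus X)\cup\{v'\in X:v'<v\}\big).$$

For $v\notin X$ use the same formula with $X$ and $V\setminus X$ exchanged. The chain rule and submodularity give

$$w^X(G)\le f(G\cap X\mid G\setminus X)+f(G\setminus X\mid G\cap X)=f(G)-g_G(X),$$

with equality for $G=V$. Moreover, $g_V(X)\le\mathrm{OPT}$ by subadditivity. The average $w$ of $w^X$ over all such $X$ therefore satisfies (8), and $w(V)\ge f(V)-\mathrm{OPT}$. ∎

From now on fix any feasible solution and put $h=f-w$. Let $\mathsf G_u$ be the random set equal to $G'\ni u$ with probability $x_{G'}$. By (7), $\mu_G$ is a probability distribution, and $\pi\sim\mu_G$ can be coupled with $\mathsf G_u$ so that $G\cap\mathsf G_u$ is empty or a part of $\pi$.

When $G\in\mathcal G$ is fixed and $\phi$ is submodular on a subset of $G$, write $\mathrm{vol}(\phi)=E_{\pi\sim\mu_G}\Gamma_\phi(\pi)$. We use four consequences of the constraints.

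- **(a)** By (6) and (8), $\sum_Gx_Gh(G)=\Lambda$ and $0\le\mathrm{vol}(f|_G)\le h(G)$.
- **(b)** $\rho(u,v)=\frac12\sum_Gx_G|1_G(u)-1_G(v)|$ is a pseudometric. Since $\sum_v(1-\rho(u,v))\le d$, a ball of radius $\frac34$ has at most $4d$ points.
- **(c)** For $u,v\in G$, a partition $\pi\sim\mu_G$ separates $u$ and $v$ with probability $\rho(u,v)$. Indeed, in the coupling, $G\cap\mathsf G_u$ is the part containing $u$.
- **(d)** Let $B(u,r)=\{v:\rho(u,v)\le r\}$. For every $u\in V$, inequality (3), the coupling and Lemma 1 give
$$\int_0^1g_\phi(B(u,r))\,dr\le E\,g_\phi(\mathsf G_u)\le6\,\mathrm{vol}(\phi).$$

## 4. Analysis of the Grouping Steps

### 4.1 The Blocks

Call the sets of coordinates with a common center *blocks*, and let $\mathcal B$ be the partition into blocks. Fix $G\in\mathcal G$.

**Lemma 4.** *If $\phi$ is submodular on a nonempty set $K\subseteq G$ of diameter at most $1/\beta$, then $E\,\Gamma_\phi(\mathcal B)\le400\beta\,\mathrm{vol}(\phi)$.*

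*Proof.* Fix $v_0\in K$. Put $\rho_u=\rho(u,v_0)$, $B_u=B(u,r_u)$ and $N=\{u:\rho_u\le\frac34\}$. Then $|N|\le4d$, and $B_u$ misses $K$ for $u\notin N$.

Let $\mathcal E_u$ be the event that no $B_{u'}$ with $u'<u$ contains $K$. It is independent of $r_u$. Inside $K$, every union of blocks is a Boolean combination of the balls $B_u$ for which $\mathcal E_u$ occurs. By (5),

$$E\,\Gamma_\phi(\mathcal B)\le3\sum_{u\in N}\Pr[\mathcal E_u]\,E\,g_\phi(B_u).$$

The radii have density $\beta e^{-\beta r}/Z$, where $Z=1-\frac1{4d}$. The ball $B(u,r)$ misses $K$ if $r<\rho_u-1/\beta$. So (d) gives

$$E\,g_\phi(B_u)\le6e\beta\,\frac{e^{-\beta\rho_u}}{Z}\,\mathrm{vol}(\phi).$$

The ball contains $K$ if $r\ge\rho_u+1/\beta$. Hence $s_u=\Pr[B_u\supseteq K]$ satisfies

$$s_u\ge\frac1Z\Big(e^{-1-\beta\rho_u}-\frac1{4d}\Big).$$

This is also true when $\rho_u+1/\beta>\frac12$, since the right side is then negative. The events $\mathcal E_u\cap\{B_u\supseteq K\}$ are disjoint, so $\sum_u\Pr[\mathcal E_u]s_u\le1$. It follows that

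$$\sum_{u\in N}\Pr[\mathcal E_u]\frac{e^{-\beta\rho_u}}Z\le e\Big(1+\frac1Z\Big)\le3e.$$

The total is at most $54e^2\beta\,\mathrm{vol}(\phi)\le400\beta\,\mathrm{vol}(\phi)$. ∎

**Lemma 5.** $E\,\Gamma_G(\mathcal B)\le106\beta^2h(G)$.

*Proof.* Draw independent partitions $\pi_1,\pi_2,\ldots$ from $\mu_G$, independently of the radii. Stop at the first $m\ge0$ for which every part of their common refinement has diameter at most $1/\beta$. By (c), $\Pr[m>j]\le d^2e^{-j/\beta}$. Thus

$$Em\le1+\beta(2\ln d+1)\le\beta^2.$$

Lemma 2, applied to $f|_G$, gives functions $\phi_K$ with

$$\Gamma_G(\mathcal B)\le\sum_K\Gamma_{\phi_K}(\mathcal B)+6\sum_{j\le m}\Gamma_G(\pi_j),\qquad\sum_K\mathrm{vol}(\phi_K)\le\mathrm{vol}(f|_G)\le h(G).$$

By Lemma 4, the first term has expectation at most $400\beta h(G)\le100\beta^2h(G)$. By Wald's identity and (a), the second has expectation at most $6\beta^2h(G)$. ∎

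### 4.2 The Groups

**Lemma 6.** *The output $\mathcal P$ satisfies $E\sum_{B\in\mathcal P}h(B)\le640\beta^3\Lambda$.*

*Proof.* Fix the radii. Run step 3 in continuous time, letting each $G$ arrive according to an independent Poisson process of rate $x_G$. This does not change the law of the output. Let $R_t$ be the set of coordinates unassigned just before time $t$, and let $Z_G=\{v:c(v)\in G\}$. By the Mecke formula for Poisson processes [20],

$$E\sum_{B\in\mathcal P}h(B)=\sum_Gx_G\int_0^\infty E\,h(G\cap Z_G\cap R_t)\,dt.\tag{9}$$

Fix $G$, and let $\tau$ be the time at which its last coordinate is assigned. Coordinate $v$ is assigned at rate $1-\rho(v,c(v))\ge\frac12$. Hence $\Pr[\tau\ge t]\le\min\{1,de^{-t/2}\}$, and

$$\int_0^\infty\Pr[\tau\ge t]\,dt\le\beta,\qquad\int_0^\infty t\Pr[\tau\ge t]\,dt\le\beta^2.\tag{10}$$

For $B\subseteq G$ we have $h(G\setminus B)\ge0$ by (a), because $\mathcal G$ is closed under nonempty subsets. Therefore $h(B)\le h(G)+g_G(B)$.

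Apply Lemma 1 to $f|_G$ and the restriction of $\mathcal B$ to $G$. Let $u_K$ be the center of the part $K$. The set $Z_G$ either contains $K$ or misses it, so $g_{\phi_K}(Z_G\cap R_t)\le g_{\phi_K}(R_t)$. Inside $K$, the complement of $R_t$ is the union of the earlier arrivals that contain $u_K$. Put

$$a(G')=\sum_{K:\,u_K\in G'}g_{\phi_K}(G'),$$

and let $A_t$ be the sum of $a(G')$ over the arrivals before time $t$. Subadditivity of the cut functions gives

$$h(G\cap Z_G\cap R_t)\le\big(h(G)+6\Gamma_G(\mathcal B)+A_t\big)\,1\{\tau\ge t\}.$$

By (d), the left inequality of Lemma 1, and (a),

$$\sum_{G'}x_{G'}a(G')=\sum_KE\,g_{\phi_K}(\mathsf G_{u_K})\le6\sum_K\mathrm{vol}(\phi_K)\le6h(G).$$

Adding an arrival cannot increase $\tau$. A second use of the Mecke formula therefore gives

$$E\big[A_t\,1\{\tau\ge t\}\big]\le6h(G)\,t\Pr[\tau\ge t].$$

By (10), the integral in (9) is at most $\beta h(G)+6\beta\Gamma_G(\mathcal B)+6\beta^2h(G)$. By Lemma 5, its average over the radii is at most $640\beta^3h(G)$. Sum over $G$ using (a). ∎

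*Proof of Theorem 1.* Every output group is a subset of a member of $\mathcal G$, so it is admissible. Summing $h\ge0$ over an optimal partition gives $w(V)\le f(V)+\mathrm{OPT}$. Thus rounding any feasible solution yields

$$E\,I(\mathcal P)=E\sum_{B\in\mathcal P}h(B)+w(V)-f(V)\le640\beta^3\Lambda+\mathrm{OPT}.\tag{11}$$

For $\varepsilon=0$, Lemma 3 finishes the proof of (2).

In general we solve the program with the estimated values. Constraint (8) changes by at most $4\varepsilon$. Lowering every price by $4\varepsilon$ turns a feasible solution of either program into a feasible solution of the other. Since $\sum_Gx_G\le D$, the objective grows by at most $5\varepsilon D$. So the computed $x$ belongs to a feasible solution of the exact program with $\Lambda\le2\,\mathrm{OPT}+10\varepsilon D$. The rounding uses only $x$, and (11) applies.

Finally, each draw assigns a given unassigned coordinate with probability at least $1/(2D)$. This bounds the expected number of draws by $O(D\log D)$. ∎

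### 4.3 Equal Dimensions and Recovery

**Lemma 7.** *Any two partitions of $V$ satisfy $\sum_{B\in\mathcal P}\Gamma_B(\mathcal Q)\le I(\mathcal P)+I(\mathcal Q)$.*

*Proof.* By submodularity, $\sum_{B\in\mathcal P}f(B\cap X)-f(X)$ is nondecreasing in $X$, so it is at most $I(\mathcal P)$. Adding this bound for $X$ and $V\setminus X$ gives $\sum_Bg_B(X)\le I(\mathcal P)+g_V(X)$. If $X$ is a union of groups of $\mathcal Q$, then $g_V(X)\le I(\mathcal Q)$. ∎

*Proof of Corollary 1.* A group $B\in\mathcal P^*$ that is not split by $\mathcal P$ belongs to $\mathcal P$, because it has the largest allowed size. If it is split, then $\Gamma_B(\mathcal P)\ge\lambda/2$. By Lemma 7, at most $2(I(\mathcal P)+I(\mathcal P^*))/\lambda$ groups are split. Now use (2) and $\mathrm{OPT}\le I(\mathcal P^*)$. ∎

*Proof of Theorem 2.* We cut the output $\mathcal P$ of Theorem 1, for $\mathcal G_d$, into fragments and repack them. A similar packing step is used for graphs in [21].

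The *profile* of a collection of fragments records how many there are of each size. There are at most $(D+1)^d$ profiles. Dynamic programming over the groups of $\mathcal P$ finds the cheapest refinement with each profile. A second dynamic program decides which profiles can be packed into $M$ groups of the allowed sizes. We pack the cheapest packable refinement. Merging fragments does not increase $I$, so it remains to exhibit one good packable refinement.

Let $\mathcal P^*$ attain $\mathrm{OPT}_=$, and put $k=\lfloor\gamma d/2\rfloor+1$. Call the nonempty intersections of groups of $\mathcal P$ and $\mathcal P^*$ *cells*. Each cell of size at least $k$ is a fragment. Within each $B\in\mathcal P$, combine the smaller cells greedily into bundles of size at most $2(k-1)\le\gamma d$, all but at most one of size at least $k$. These are the other fragments. Thus $B$ has at most $d/k+1$ fragments.

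Take one bin for each group of $\mathcal P^*$, and put each large cell into its own group's bin. Then add the bundles one at a time, each to a currently smallest bin. Such a bin has size less than $d$, so no bin ends above $(1+\gamma)d$. If no bin ends above $d$, all have size $d$. Otherwise some bin, while smallest, already had size greater than $(1-\gamma)d$. In both cases the packing is allowed.

Every fragment of $B$ has $g_B\le6\Gamma_B(\mathcal P^*)$ by Lemma 1. Splitting the fragments off one at a time therefore raises $I$ by at most

$$\frac{6d}k\sum_{B\in\mathcal P}\Gamma_B(\mathcal P^*)\le\frac{6d}k\big(I(\mathcal P)+\mathrm{OPT}_=\big),$$

by Lemma 7. Since $d/k\le\min\{d,2/\gamma\}$, Theorem 1 completes the proof. ∎

## 5. Hard Instances

### 5.1 The Factor: Proof of Theorem 3

**The starting problem.** We use the following consequence of the PCP theorem and parallel repetition [22, 23]. There is $c_0$ such that, for every small $\delta>0$, it is NP-hard to distinguish satisfiable projection games from those in which at most a $\delta$ fraction of the constraints can be satisfied. The graph is bipartite and regular, and its degree and alphabet sizes are at most $\delta^{-c_0}$. (The usual biregular graph becomes regular when each vertex is replaced by as many copies as its degree.)

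We pass to a hypergraph in the standard way, following [24]. Its vertices are the pairs (game vertex, label). For every constraint $(u,v)$ with projection $\sigma$, and every set $A$ of labels of $v$, take the edge

$$\{(v,\ell):\ell\in A\}\cup\{(u,\ell):\sigma(\ell)\notin A\}.$$

If the game has $n$ vertices and is satisfiable, there is a hitting set of size $n$.

Conversely, a hitting set of size at most $Ln$ gives each game vertex a list of labels. Every constraint has a consistent pair in its two lists, since otherwise the edge with $A=\sigma(\text{list of }u)$ is missed. At least three quarters of the constraints have both lists of length at most $8L$. Random choice from the lists then satisfies, in expectation, at least a fraction $\frac34(8L)^{-2}$.

Pad the edges with private vertices to a common size. We conclude that, for all large $\Delta$, minimum hitting set is NP-hard to approximate within $\Delta^{\Omega(1)}$ in $\Delta$-uniform hypergraphs of degree at most $b=2^\Delta$.

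**The variables.** Take such a hypergraph, with minimum hitting set size $\kappa\ge1$. Put

$$\theta=2^{-2\Delta-5},\qquad T=\theta^{-\Delta},\qquad p_0=2b\Delta^2T^2/\theta.$$

Since $\log(bp_0^{\Delta-1})=O(\Delta^3)$, we may choose $\Delta=\Theta((\log d)^{1/3})$ with $bp_0^{\Delta-1}\le d$. Let $p\ge p_0$ be the largest integer with $bp^{\Delta-1}\le d$, and put $q=p^{\Delta-1}$. Then $bq\le d\le2bq$.

Replace every vertex by a cloud of $p$ *points*. Replace every edge by the $p^\Delta$ *tuples* that take one point from each of its clouds. A point lies in at most $bq$ tuples, and two distinct points lie together in at most $bq/p$.

Let $\mathsf S$ contain each point with probability $\theta$, with $2d\Delta$-wise independence. Random polynomials over a field of characteristic two provide a sample space of polynomial size. Let $\xi$ consist of $1/\theta$ further independent copies of $\mathsf S$. For each tuple $e$ define

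$$y_e=(\mathsf S,\xi)\ \text{ if }e\subseteq\mathsf S,\qquad y_e=(\mathsf S,*)\ \text{ otherwise.}$$

For fixed $d$, the joint distribution has polynomial size. In units of $H(\mathsf S)$, a nonempty set $X$ of tuples has entropy

$$f(X)=1+P(X)/\theta,\qquad P(X)=\Pr[\text{some }e\in X\text{ lies in }\mathsf S].$$

Add $d-1$ constant coordinates per tuple. They allow any grouping of the tuples with sizes at most $d$ to be padded to an equal one. We ignore them from now on.

**A cheap grouping.** Assign each tuple to one of its points in the clouds of a minimum hitting set. This gives at most $p\kappa$ groups, each of size at most $d$ and with $P\le\theta$. Hence $\mathrm{OPT}_=\le2p\kappa$.

**Decoding a grouping.** Take any grouping with sizes at most $2d\le4bq$ and cost $J$. It has at most $J$ groups. We construct a hitting set of size at most $7J/p$.

Call a group $B$ *expensive* if $P(B)\ge\frac14$. There are at most $4\theta J$ expensive groups, and they contain at most $16\theta bqJ$ tuples. For every other group $B$, mark the points that lie in more than $\theta q/(\Delta T)$ of its tuples. Such a group has two properties.

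- *Fewer than $\theta q$ of its tuples avoid the points it marks.* Otherwise greedy selection finds $T$ disjoint tuples in $B$. Then $P(B)\ge1-(1-\theta^\Delta)^T\ge1-1/e$, a contradiction.
- *It marks at most $3f(B)$ points.* Take $j\le1/\theta$ of its marked points. Through each of them, greedily choose $T$ tuples of $B$ that are otherwise disjoint and avoid the other $j-1$ points. This is possible because at most $2\Delta T\,bq/p\le\theta q/(\Delta T)$ tuples are ever excluded. Conditioning on the first of the $j$ points that lies in $\mathsf S$ gives
$$P(B)\ge\big(1-(1-\theta)^j\big)(1-1/e)\ge\theta j/3.$$
So $j=1/\theta$ is impossible, and the number of marked points is at most $3P(B)/\theta$.

Each of these computations involves at most $2d\Delta$ points, so the limited independence suffices.

In total, at most $3J$ points are marked, and at most $17\theta bqJ\le2^{-\Delta}qJ$ tuples avoid all marked points. Select the vertices whose clouds are at least half marked. There are at most $6J/p$ of them. An edge that they miss has at least $(p/2)^\Delta=2^{-\Delta}pq$ tuples without a marked point. So at most $J/p$ edges are missed, and one more vertex from each completes the hitting set.

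Suppose now that an algorithm has expected ratio $\alpha\ge1$. With probability at least $\frac12$, its output has

$$J\le4\alpha p\kappa+1+1/\theta\le5\alpha p\kappa.$$

This yields a hitting set of size at most $35\alpha\kappa$. Unless NP = RP, we must have $\alpha\ge\Delta^{\Omega(1)}=(\log d)^{\Omega(1)}$. ∎

### 5.2 The Running Time: Proof of Theorem 4

We use a planted function, as in [8]. Let $\mathcal P^*$ be a uniformly random partition into groups of size $d$, and put

$$f(X)=\min\Big\{d,\ \sum_{B\in\mathcal P^*}\min\{|X\cap B|,r\}\Big\},\qquad f_0(X)=\min\{d,|X|\}.$$

The function $f$ is the rank function of a truncated direct sum of uniform matroids, which is representable over a large finite field. So, up to the unit, $f$ is the entropy of linear forms in a uniform random vector. Clearly $\mathrm{OPT}_=\le Mr$.

If $f(X)\ne f_0(X)$, then the first $\min\{d,|X|\}$ elements of $X$ include $r+1$ from one planted group. For fixed $X$, this has probability at most $2^d(d/D)^r$.

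Fix the random choices of an algorithm making at most $Q$ queries. Answer them according to $f_0$, and count its at most $D$ output groups as further queries. If $(Q+D)2^d(d/D)^r\le\frac1{10}$, then with probability at least $\frac9{10}$ all these values agree with $f$. In that case the output has $I\ge D/2-d$. For large $D$,

$$E\,I\ge\tfrac9{10}(D/2-d)>D/3\ge\tfrac d{3r}\mathrm{OPT}_=,$$

contrary to the guarantee. Since $r\ge2$, it follows that $Q=\Omega(D^r)$. ∎

### 5.3 Discussion

- The guarantees concern the grouping of given coordinates. Whether the ICA stage produces coordinates with a good grouping is the separate question treated in [1, 4].
- The lower bounds use discrete variables. They are not claimed for outputs of ICA.
- For groups of size at most $d$, the best exponent of $\log d$ lies between some $c>0$ and $3$, unless NP = RP. For size exactly $d$, our upper bound is $O(d\log^3d)$, and we leave open whether a polylogarithmic factor is possible.
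- The constants are large and were not optimized. We make no claim about numerical performance at the dimensions $d=2,3,4$ tested in [1].

## References

[1] Szabó, Z., Póczos, B., Lőrincz, A.: Cross-Entropy Optimization for Independent Process Analysis. In: ICA (2006)

[2] Hyvärinen, A.: Independent Component Analysis for Time-dependent Stochastic Processes. In: ICANN (1998)

[3] Cardoso, J.-F.: Multidimensional Independent Component Analysis. In: ICASSP (1998)

[4] Szabó, Z., Póczos, B., Lőrincz, A.: Separation Theorem for Independent Subspace Analysis and its Consequences. Pattern Recognition **45** (2012)

[5] Queyranne, M.: Minimizing Symmetric Submodular Functions. Math. Program. **82** (1998)

[6] Liu, Y., Shi, K., Xu, C.: A Polynomial Time Algorithm for Finding a Minimum 5-Partition of a Submodular Function. arXiv:2611.21187 (2026)

[7] Chandrasekaran, K., Wang, W.: Approximating Submodular k-Partition via Principal Partition Sequence. In: APPROX (2023)

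[8] Svitkina, Z., Fleischer, L.: Submodular Approximation: Sampling-based Algorithms and Lower Bounds. SIAM J. Comput. **40** (2011)

[9] Oum, S., Sokołowski, M.: Polynomial-size Encoding of All Cuts of Small Value in Integer-valued Symmetric Submodular Functions. arXiv:2603.10710 (2026)

[10] Lee, E.: Partitioning a Graph into Small Pieces with Applications to Path Transversal. In: SODA (2017)

[11] Even, G., Naor, J., Rao, S., Schieber, B.: Fast Approximate Graph Partitioning Algorithms. SIAM J. Comput. **28** (1999)

[12] Karger, D., Srebro, N.: Learning Markov Networks: Maximum Bounded Tree-width Graphs. In: SODA (2001)

[13] Narasimhan, M., Bilmes, J.: PAC-learning Bounded Tree-width Graphical Models. In: UAI (2004)

[14] Bartal, Y.: Probabilistic Approximation of Metric Spaces and its Algorithmic Applications. In: FOCS (1996)

[15] Kleinberg, J., Tardos, É.: Approximation Algorithms for Classification Problems with Pairwise Relationships. J. ACM **49** (2002)

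[16] Lovász, L.: Submodular Functions and Convexity. In: Mathematical Programming: The State of the Art. Springer (1983)

[17] Kalton, N.J., Roberts, J.W.: Uniformly Exhaustive Submeasures and Nearly Additive Set Functions. Trans. Amer. Math. Soc. **278** (1983)

[18] Owen, G.: Multilinear Extensions of Games. Management Science **18** (1972)

[19] Sherali, H.D., Adams, W.P.: A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems. SIAM J. Discrete Math. **3** (1990)

[20] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge Univ. Press (2017)

[21] Feldmann, A.E., Foschini, L.: Balanced Partitions of Trees and Applications. Algorithmica **71** (2015)

[22] Raz, R.: A Parallel Repetition Theorem. SIAM J. Comput. **27** (1998)

[23] Feige, U.: A Threshold of ln n for Approximating Set Cover. J. ACM **45** (1998)

[24] Lund, C., Yannakakis, M.: On the Hardness of Approximating Minimization Problems. J. ACM **41** (1994)
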